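# Periodic Is Not Enough: The Backpropagation Complexity of Multi-Objective Optimization without Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods for $S$ objectives spend $S$ backpropagations (BPs) per step. PSMGD recomputes its weights only periodically, and so reaches Pareto stationarity with a BP count independent of $S$. We determine how much of this saving survives when the output must be no worse than the starting point in every objective, as it is for multiple gradient descent (MGDA). We consider all methods that observe only weighted gradients.

Let $N=L\Delta/\epsilon^2$ and $V=\sigma^2/\epsilon^2$. For non-convex objectives, every deterministic method needs $\Omega(SN)$ BPs, even with exact gradients. Thus no periodic or adaptive deterministic schedule improves on MGDA. With randomization, the complexity is
$$\tilde\Theta\big(N+NV+SN^{2/3}+SV\big).$$
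The matching algorithm keeps its weights for up to order $N^{1/3}$ steps and updates them from a Jacobian taken at a random point. For convex and strongly convex objectives with noise, we show that even randomized methods must pay the factor $S$ on the optimal stochastic rates.

## 1 Introduction

A model trained for several tasks is usually expected to improve on all of them. The underlying multi-objective optimization (MOO) problem is
$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_S(x)].$$

Linear scalarization (LS) minimizes a fixed weighted sum with one BP per step, but it may sacrifice some objectives. MGDA decreases every objective, at $S$ BPs per step. Xu et al. (2025) proposed PSMGD, which recomputes the MGDA weights once every $R$ steps. They introduced *BP complexity*, and their bounds become objective-independent when $R=\Omega(S)$.

Stationarity alone cannot limit this saving, because LS already attains it without recomputing anything. We therefore add the weakest form of the property that motivates gradient manipulation: at the *end* of training, no objective is worse than at the start. The iterates in between are unrestricted. This leads to our question: *How many backpropagations does it take to reach a Pareto point without harming any objective?*

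We answer it up to logarithmic factors for non-convex objectives, and give lower bounds for the two convex classes.

**Table 1.** BP complexity of gradient-only methods. Bold entries are proved here.

| Convexity | Method | Harm-free | BP complexity |
|---|---|---|---|
| Non-convex | LS | no | $O(N+NV)$ |
| | MGDA, $\sigma=0$ | yes | $O(SN)$ |
| | **any deterministic method** | yes | $\Omega(SN)$ |
| | **any method** | yes | $\Omega(N+NV+SN^{2/3}+SV)$ |
| | **RPMGD** | yes | $\tilde O(N+NV+SN^{2/3}+SV)$ |
| General convex | **any method** | yes | $\Omega(S\sigma^2D^2/\epsilon^2)$ |
| Strongly convex | **any method** | yes | $\Omega(S\sigma^2/(\mu\epsilon))$ |

*In the non-convex rows, $\epsilon$ bounds a gradient norm, whereas Xu et al. bound its square. For LS, $\Delta$ is the initial gap of the weighted sum.*

Our contributions are as follows.

- We prove that MGDA is BP-optimal among deterministic gradient-only methods with exact gradients. The hard instance has bounded values and gradients, as Xu et al. assume.
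- We give Randomized Periodic Multi-Gradient Descent (RPMGD) and a matching lower bound. With exact gradients, it saves a factor $\min\{S,N^{1/3}\}$ over MGDA up to logarithms, and no larger saving is possible.
- We show that noise forces the orders $S/\epsilon^2$ and $S/\epsilon$ in the convex and strongly convex cases. These are the orders Xu et al. list for methods that recompute their weights at every step.

## 2 Related works

**1) Gradient manipulation.** MGDA is due to Fliege and Svaiter (2000) and Désidéri (2012). Its $O(N)$ iteration bound (Fliege, Vaz, and Vicente 2019) gives $O(SN)$ BPs, the best harm-free gradient-only bound we know of. Stochastic variants (Liu and Vicente 2021; Zhou et al. 2022; Chen et al. 2023) also use only gradients, as does the objective-function-free method of De Santis, Eichfelder, and Porcelli (2026). FAMO (Liu et al. 2023) reads loss values and lies outside our model.

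**2) Objective-independent complexity.** Oliveira and Takahashi (2021) obtain query counts independent of $S$ for approximate criticality. Chen et al. (2023) point out that static weights already achieve stationarity. The terms $N$ and $NV$ in our lower bound are the single-objective bounds of Carmon et al. (2020) and Arjevani et al. (2023). The terms involving $S$ are our contribution.

**3) Techniques.** Our non-convex lower bounds embed a vector-valued integration problem. The exponent $2/3$ reflects Bakhvalov's (1959) rates for integrating a Lipschitz function from $m$ samples: $m^{-1}$ deterministically and $m^{-3/2}$ with randomness. For randomized lower bounds under adaptive linear measurements, see Heinrich (1992).

The algorithm draws on three known ideas:

- A gradient at a random point of a segment estimates a function difference, as in Cutkosky, Mehta, and Orabona (2023).
- Exponential weights control a maximum (Freund and Schapire 1997). Chayti, Mirrokni, and Jaggi (2026) use entropic weight updates in MOO.
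- An expensive derivative matrix can be reused over many steps (Doikov, Chayti, and Jaggi 2023).

## 3 Randomized periodic multi-gradient descent

### 3.1 Preliminaries of MOO

Let $S\ge2$, let $x_0$ be the starting point, and let $J(x)$ be the matrix with rows $\nabla f_s(x)^\top$. Define
$$\operatorname{gap}(x)=\sup_y\min_s\,[f_s(x)-f_s(y)],\qquad \operatorname{harm}(x)=\max_s\,[f_s(x)-f_s(x_0)].$$
The first is the standard merit function, which vanishes exactly at weakly Pareto optimal points.

**Definition 1 (Solutions).** A point $x$ is *$\epsilon$-stationary* if $\|J(x)^\top\lambda\|\le\epsilon$ for some probability vector $\lambda$. It is *$\epsilon$-optimal* if $\operatorname{gap}(x)\le\epsilon$, and *harm-free* if $\operatorname{harm}(x)\le0$.

**Definition 2 (Gradient-only method).** One BP takes any $x\in\mathbb R^d$ and $\lambda\in\mathbb R^S$ and returns $\sum_s\lambda_s\nabla f_s(x,\xi)$. The sample $\xi$ is either fresh or one already used at $x$. A *gradient-only method* accesses $F$ only through BPs, with unrestricted computation and memory. It is *deterministic* if each query is a function of the earlier answers. Its output may still be random, for example a random iterate.

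BP complexity is the worst-case number of BPs needed to succeed with probability at least $2/3$ on every instance, in every dimension.

### 3.2 A pedagogical example

*Setting.* On the real line, take
$$f_1(x)=-x,\qquad f_2(x)=2x-\frac{2R}{\pi}\sin\frac{2\pi x}{R}.$$
Run PSMGD from $x_0=0$ with period $R$, unit steps, exact gradients, and the MGDA weights as initial weights.

*Observation 1: Stable weights can hide steady harm.* At multiples of $R$ the derivatives are $-1$ and $-2$, so every refresh returns the weights $(1,0)$. The method never sees a conflict, yet $f_2$ grows by $2R$ in each period. It passes the harm-free stationary point $R/6$ without noticing.

*Observation 2: A random refresh point reveals the harm.* At a uniformly random point of a period, $f_2'$ has mean $2$, the true growth rate.

This suggests the right period. With unit smoothness, one derivative determines the change of an objective over a distance $R$ up to an error $O(R^2)$. Over a distance $N$, adversarial errors add up to $NR$, while centered errors add up to $R^2\sqrt{N/R}$. The progress available to absorb them is of order $N$. This allows $R\approx1$ in the first case and $R\approx N^{1/3}$ in the second. Section 3.4 makes both estimates rigorous.

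### 3.3 RPMGD

Rescale so that $L=\epsilon=1$, $\Delta=N$ and $\sigma^2=V$. For a failure probability $\delta$, put
$$\delta'=\frac{\delta}{2(S+1)\log_2N},\qquad \ell=\big\lceil1+\ln(S/\delta'^2)\big\rceil .$$
To "estimate within $e$" means to apply the robust mean estimator of Lemma A.1, row by row for a Jacobian. When $\sigma=0$, the exact value is used.

**Algorithm 1 (RPMGD).**

1. *Warm-up by MGDA.* Start at $x=x_0$ and repeat $\min\{4096\ell,\lfloor8N\rfloor+1\}$ times. Estimate $J(x)$ within $1/4$, and let $p$ be the minimum-norm convex combination of the estimated rows. If $\|p\|\le3/4$, return $x$. Otherwise set $x\leftarrow x-p/(2\|p\|)$.

2. *Stages.* For $R=1,2,4,\dots$ with $512\ell R^3\le N$, set $\eta=1/(512R^3)$, reset $\lambda$ to uniform, and run $2^{20}\ell R^2$ periods as follows.

   **(a) Refresh.** Let $\hat J$ estimate $J(x)$ within $R$. Define
   $$v(y)=\hat J(y-x),\qquad Q(y)=\frac1{2\eta}\ln\sum_s\lambda_se^{2\eta v_s(y)}-\langle\lambda,v(y)\rangle .$$

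   **(b) Reuse the weights.** Starting at $y=x$, take at most $R$ steps. In each, let $\hat g$ estimate $J(y)^\top\lambda$ within $1/16$, and compute
   $$y^+=\arg\min_u\ \langle\hat g,u\rangle+Q(u)+\tfrac12\|u-y\|^2 .$$
   If $\|y^+-y\|>1/4$, move $y$ a distance $1/4$ toward $y^+$ (a *long step*). Otherwise set $y\leftarrow y^+$ and leave the loop (a *short step*).

   **(c) Test.** Let $\lambda'$ be the probability vector with $\lambda'_s\propto\lambda_se^{2\eta v_s(y)}$. If a short step occurred and $\|\lambda'-\lambda\|_1\le1/(5R)$, return $y$.

   **(d) Sample.** Let $\bar J$ average $1+\lfloor V/R^2\rfloor$ fresh stochastic Jacobians at one uniformly random point of the segment $[x,y]$. Put $\rho=(\bar J-\hat J)(y-x)$. Clip its entries to $[-1/\eta,1/\eta]$ to obtain $\hat\rho$.

   **(e) Update.** Set $\lambda_s\propto\lambda_se^{\eta(v_s(y)+\hat\rho_s)}$ and $x\leftarrow y$.

3. If nothing has been returned, return $x$.

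Step (b) is LS with a known convex penalty $Q$, which costs no BPs. The penalty uses the rate $2\eta$, while the weights use $\eta$. Because of this difference, a period that stalls without passing the test still makes progress.

### 3.4 Complexity analysis

**Assumption 3.1 (Smoothness).** Every $\nabla f_s$ is $L$-Lipschitz.

**Assumption 3.2 (Bounded variance).** Every $\nabla f_s(x,\xi)$ is unbiased, and $\mathbb E\|\nabla f_s(x,\xi)-\nabla f_s(x)\|^2\le\sigma^2$.

**Assumption 3.3 (Initial gap).** $\operatorname{gap}(x_0)\le\Delta$.

The last assumption holds if one objective, or one weighted average, starts within $\Delta$ of its infimum. All three assumptions are in force below.

**Theorem 3.4 (Non-convex functions, deterministic methods).** Let $N\ge2800$. A deterministic gradient-only method that finds an $\epsilon$-stationary point of harm at most $\Delta/2$ needs more than
$$\tfrac12\lfloor S/2\rfloor\,\lfloor N/2800\rfloor$$
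BPs. This holds even when $\sigma=0$, $|f_s|=O(\Delta)$ and $\|\nabla f_s\|=O(\epsilon)$ everywhere. Conversely, when $\sigma=0$, MGDA finds a harm-free $\epsilon$-stationary point with at most $S(8N+1)$ BPs.

**Theorem 3.5 (Non-convex functions, all methods).** Let $N$ exceed an absolute constant. A gradient-only method that finds an $\epsilon$-stationary point of harm at most $\Delta/2$ needs
$$\Omega\big(N+NV+SN^{2/3}+SV\big)$$
BPs.

**Theorem 3.6 (Non-convex functions, RPMGD).** Let $N\ge2$ and $\delta\le1/3$. With probability at least $1-\delta$, RPMGD returns a harm-free $\epsilon$-stationary point. It uses
$$O\Big(\big[N+NV+\ell^{1/3}SN^{2/3}+\ell\,SV\log N\big]\log\frac{SN}\delta\Big)$$
BPs. When $\sigma=0$, it uses $O(N+\ell^{1/3}SN^{2/3})$ BPs.

For general convex objectives, suppose that the set $\{x:F(x)\le F(x_0)\}$ lies within distance $D$ of $x_0$, and that $\epsilon\le LD^2/64$.

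**Theorem 3.7 (General convex and strongly convex functions).** A gradient-only method that finds an $\epsilon$-optimal point of harm at most $\epsilon$ needs

- $\Omega(S\sigma^2D^2/\epsilon^2)$ BPs for convex objectives, and
- $\Omega(S\sigma^2/(\mu\epsilon))$ BPs for $\mu$-strongly convex objectives, provided $\epsilon\le\Delta/8$ in both cases.

Conversely, with $\kappa=L/\mu$, restarted RPMGD finds a harm-free $\epsilon$-optimal point using
$$\tilde O\Big(\kappa+S\kappa^{2/3}+\frac{(\kappa+S)\sigma^2}{\mu\epsilon}\Big)$$
BPs. For convex objectives this holds with $\mu=\epsilon/D^2$.

**Remark 3.8 (Consequences for PSMGD).** Exact gradients satisfy Assumption 3.2, so Theorem 3.4 covers PSMGD with every period, momentum and step-size schedule. It does not contradict Xu et al., whose theorems make no claim about harm. Up to logarithms, objective-independent harm-free complexity is possible in the non-convex case exactly when
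$$S\lesssim \frac{N(1+V)}{N^{2/3}+V}.$$
This threshold is $N^{1/3}$ without noise and $N$ when $V\ge N^{2/3}$.

**Remark 3.9 (Scope).**

1. The lower bounds do not apply to methods that read loss values.
2. The instance for the term $SN^{2/3}$ has gradients of order $\epsilon\sqrt S N^{1/3}$. We do not prove that this term is necessary when *every* objective starts within $O(\Delta)$ of its infimum. The other non-convex lower bounds hold under that restriction.
3. The two sides of Theorem 3.7 match, up to logarithms, when $S\ge\kappa$ and the noise term dominates.
4. We count BPs only. RPMGD stores a Jacobian and solves a convex subproblem at each step, and its constants are not optimized.

## 4 Conclusion

Requiring that no objective ends worse than it began puts a precise limit on the BP savings of gradient manipulation. With exact gradients and non-convex objectives, deterministic schedules save only a constant factor, while random refresh points save a factor $\min\{S,N^{1/3}\}$ up to logarithms. With noise and convexity, the factor $S$ cannot be removed from the optimal stochastic rates. The noiseless convex case remains open.

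# Appendix

## A Proof

### A.1 Notation

In the non-convex proofs we replace $F(x)$ by $(L/\epsilon^2)F(\epsilon x/L)$. Then $L=\epsilon=1$, $\Delta=N$ and $\sigma^2=V$. In the lower bounds, $n=\lfloor S/2\rfloor$, $x=(t,z)\in\mathbb R\times\mathbb R^n$ and $x_0=0$.

### A.2 Auxiliary lemmas

**Lemma A.1 (Known results).**

(a) (Minsker 2015.) Suppose $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$ and $\beta\le1/2$. From $O((1+\sigma^2/e^2)\log(1/\beta))$ independent copies of $X$, one can compute a point within distance $e$ of $\mathbb EX$ with probability at least $1-\beta$.

(b) (Lovász and Vempala 2007.) A linear functional of a uniform point in a convex body is log-concave. If its variance is $v>0$, its density is at most $v^{-1/2}$.

(c) (Carmon et al. 2020; Arjevani et al. 2023, Theorem 3 and its proof.) For one objective and $N$ above an absolute constant, there is $c>0$ such that any randomized method with at most $cN(1+V)$ stochastic gradient queries fails, on some instance, to find an $\epsilon$-stationary point with probability at least $1/2$.

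**Lemma A.2 (Reduction to averaging).** Let $N\ge32$, $m\ge1$ and $K\ge3$. To each $\theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^n)^m$ with
$$\|\theta_j\|_\infty\le\frac N{56m},\qquad\|\theta_j\|_2\le K,$$
one can assign $S$ objectives $F_\theta$ with the following properties.

(i) They are $1$-smooth, and $\operatorname{gap}(0)\le N$. Their gradients are $O(K)$ and their values are $O(KN+K^2)$.

(ii) Each BP can be simulated by one linear measurement $\langle u,\theta_j\rangle$, where $u$ and $j$ depend only on the query.

(iii) A map independent of $\theta$ sends every $1$-stationary point of harm at most $N/2$ to a vector within $24$ of $\frac1m\sum_j\theta_j$ in the sup norm.

*Proof.* Put $T=N/8$, $w=T/m$ and $B=KN+K^2$. Define $\phi:\mathbb R\to\mathbb R^n$ by $\phi(0)=0$ and
$$\phi'(t)=\theta_j\sin^2(\pi t/w)\quad\text{for }t\in[(j-1)w,jw],$$
with $\phi'=0$ outside $[0,T]$. For $t\ge T$ we then have $\phi(t)=\frac N{16}\cdot\frac1m\sum_j\theta_j$. Let
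$$g(t)=-N\tanh(4t/N),\qquad\psi(a)=B\tanh(Ka/B),$$
$$f_s^\pm(t,z)=g(t)\pm\big(\psi(z_s)-\phi_s(t)\big),\qquad s\in[n].$$
If $S$ is odd, add $g$ as the last objective. All objectives vanish at $0$.

(i) The Hessians are diagonal. Since $|\tanh''|\le1$, we have $|g''|\le16/N\le1/2$ and $|\psi''|\le K^2/B\le1$. Also $|\phi_s''|\le\pi/7<1/2$. The average of $f_1^+$ and $f_1^-$ is $g\ge-N$, which bounds the gap. The size bounds follow from the definitions.

(ii) A weighted gradient depends on $\theta$ only through $\langle\lambda^+-\lambda^-,\phi'(t)\rangle$.

(iii) Harm at most $N/2$ gives
$$|\psi(z_s)-\phi_s(t)|\le N/2-g(t)\le3N/2\quad\text{for all }s.\tag{1}$$
Suppose $t\le T$. Then $g(t)\ge-N/2$, and (1) gives $g(t)\le N/2$. Hence $g'(t)=-4(1-g(t)^2/N^2)\le-3$. Moreover,
$$|\psi(z_s)|\le N+KN/8\le B/2,$$
so $\psi'(z_s)\ge3K/4$.

The direction $u=\big(1,(\phi_s'(t)/\psi'(z_s))_s\big)$ therefore has norm at most $5/3$. Every objective has derivative $g'(t)\le-3$ along $u$. So every convex combination of the gradients has norm at least $9/5$, and the point is not $1$-stationary.

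Thus $t>T$, and by (1) the vector $(16\psi(z_s)/N)_s$ has the required accuracy. ∎

**Lemma A.3 (Noisy measurements).** Let $\theta\in\mathbb R^n$, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. Suppose an algorithm makes at most $q\le n\sigma^2/(16\nu^2)$ adaptive linear measurements, each of one vector $\theta+\sigma\xi_k$. Then for some $r\in[n]$, its output laws under $\theta=\nu e_r$ and $\theta=-\nu e_r$ are within total variation $1/4$. In particular, if the two sets of correct outputs are disjoint, it succeeds with probability at most $5/8$ in one of the two cases.

*Proof.* By Gram–Schmidt, assume that each measurement vector $u_i$ is a unit vector orthogonal to those used earlier with the same $k$. Given the past, the answer is then $\mathcal N(\langle u_i,\theta\rangle,\sigma^2)$.

Let $P_\theta$ be the law of the transcript, including the algorithm's randomness. Choose $r$ with $\mathbb E_0\sum_iu_{i,r}^2\le q/n$. The chain rule gives
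$$\mathrm{KL}(P_0\|P_{\pm\nu e_r})\le\frac{\nu^2q}{2\sigma^2n}\le\frac1{32}.$$
By Pinsker's inequality, both laws are within $1/8$ of $P_0$. ∎

### A.3 Lower bounds for non-convex functions

**Proof of Theorem 3.4.** Apply Lemma A.2 with $m=\lfloor N/2800\rfloor$ and $K=50$. Run the method on $\theta=0$, and suppose it uses at most $nm/2$ BPs.

Let $P_j$ be the orthogonal projector onto the complement of the span of the measurement vectors applied to $\theta_j$. Then $\sum_j\operatorname{tr}P_j\ge nm/2$. So some $r$ satisfies $\frac1m\sum_j(P_j)_{rr}\ge1/2$.

Consider the two inputs $\theta_j^\pm=\pm50P_je_r$. Both are admissible, since $\|\theta_j^\pm\|_2\le50\le N/(56m)$. Both give the same answers as $\theta=0$, and hence the same output law. Their averages differ by at least $50>2\cdot24$ in coordinate $r$. By Lemma A.2(iii), no output is correct for both, so the success probability is at most $1/2$ for one of them.

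The upper bound is proved in Step 1 of Section A.4. ∎

**Proof of Theorem 3.5.** It suffices to prove each term separately. Taking $S$ identical objectives in Lemma A.1(c) gives $\Omega(N+NV)$.

*The term $SV$.* Use Lemma A.2 with $m=1$, $K=25$ and $\theta=\pm25e_r$. Define the stochastic objectives by the same formulas, with $\theta$ replaced by $\theta+\sigma\xi$ for a standard Gaussian $\xi$. The formulas are affine in $\theta$, so the gradients are unbiased, and their variance is at most $\sigma^2$.

Each BP is one linear measurement of some $\theta+\sigma\xi_k$. The correct outputs for the two signs are disjoint by Lemma A.2(iii). Lemma A.3 with $\nu=25$ gives $\Omega(nV)$.

*The term $SN^{2/3}$.* Use exact gradients. Let $m$ be the largest even integer at most $c_0N^{2/3}$, for a small absolute constant $c_0$. Put
$$a=\frac N{56m}\ge3,\qquad K=a\sqrt n,\qquad M=nm,\qquad q=M/2.$$
Draw $\theta=aU$, with $U$ uniform on $[-1,1]^M$. After fixing the method's random seed, it suffices to show that $q$ deterministic adaptive measurements succeed with probability below $2/3$.

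By Gram–Schmidt and padding, assume there are exactly $q$ orthonormal measurement vectors, each supported on one block $U_j$. Let $Y\in\mathbb R^q$ be the measurements of $U$. Complete these vectors to an orthonormal basis depending on $Y$, and let $Y'\in\mathbb R^q$ be the remaining coordinates of $U$.

The map $U\mapsto(Y,Y')$ is a norm-preserving bijection of $\mathbb R^M$. It preserves the standard Gaussian measure, because adaptive orthonormal measurements of a standard Gaussian are independent standard Gaussians. The Gaussian density depends only on the norm, so the map also preserves Lebesgue measure.

It follows that, given $Y$, the vector $U$ is uniform on the intersection of the cube with an affine subspace. This intersection is a product over the blocks. So the blocks are conditionally independent.

Let $c=1/100$, and let $E$ be the event $\|U-\mathbb E[U\mid Y]\|\le c\sqrt M$. On $E$, we have $\|Y\|\le\sqrt M$, and $Y'$ lies in a ball of radius $c\sqrt M$ determined by $Y$. A ball of radius $b$ in $\mathbb R^q$ has volume at most $(2\pi eb^2/q)^{q/2}$. Therefore
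$$\Pr(E)\le2^{-M}(4\pi e)^{q/2}(4\pi ec^2)^{q/2}=(\pi ec)^q\le0.09.$$

Whenever $\operatorname{tr}\operatorname{Cov}(U\mid Y)\le c^2M/2$, Markov's inequality gives $\Pr(E\mid Y)\ge1/2$. So this happens with probability at most $0.18$. For every other $Y$, conditional independence yields a coordinate $r$ with
$$\operatorname{Var}\Big(\frac1m\sum_j\theta_{j,r}\,\Big|\,Y\Big)\ge\frac{a^2}{nm^2}\cdot\frac{c^2M}2=\frac{c^2a^2}{2m}.$$

By Lemma A.1(b), any interval of length $48$ contains this average with conditional probability at most
$$\frac{48\sqrt{2m}}{ca}=O\Big(\frac{m^{3/2}}N\Big).$$
This is at most $0.1$ when $c_0$ is small. By Lemma A.2(iii), the method succeeds with probability at most $0.28$. Hence more than $nm/2=\Omega(SN^{2/3})$ BPs are needed. ∎

### A.4 Upper bound for non-convex functions

**Proof of Theorem 3.6.** Say that $x$ has *slack* $\Gamma$ if $\operatorname{harm}(x)\le-\Gamma$. By Assumption 3.3, no point has slack greater than $N$.

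The algorithm requests $O(SN)$ vector estimates, as counted in Step 5. Choose $\beta$ in Lemma A.1(a) so that all of them are accurate with probability at least $1-\delta/2$. Steps 1–3 assume that the estimates made so far are accurate.

*Step 1: warm-up.* If $\|p\|\le3/4$, then $x$ is $1$-stationary. Otherwise, the minimum-norm property gives $\langle\nabla f_s(x),p/\|p\|\rangle\ge3/4-1/4$ for all $s$. The step then decreases every objective by at least $1/4-1/8=1/8$.

So $\lfloor8N\rfloor+1$ steps cannot all be completed, which proves the MGDA bound in Theorem 3.4. The warm-up either returns a harm-free $1$-stationary point or ends with slack $512\ell$.

*Step 2: descent within a period.* Define
$$G(y)=\langle\lambda,F(y)-F(x)\rangle+Q(y),\qquad\text{so that }G(x)=0.$$
The function $h(u)=\langle\hat g,u\rangle+Q(u)$ is convex, so $h(y^+)\le h(y)-\|y^+-y\|^2$. By convexity, a move of length $b\le\|y^+-y\|$ toward $y^+$ decreases $h$ by at least $b^2$. Smoothness and the accuracy of $\hat g$ show that $G$ changes by at most
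$$-b^2/2+b/16.$$
Thus a long step decreases $G$ by at least $1/64$, and a short step increases it by at most $1/512$.

Throughout the period, $\|y-x\|\le R/4$. So the rows of $J(u)-\hat J$ have norm at most $5R/4$ for every $u\in[x,y]$.

Now suppose $y$ was reached by a short step. We have $\nabla Q(y)=\hat J^\top(\lambda'-\lambda)$, and the optimality condition for $y^+$ gives
$$\|J(y)^\top\lambda+\hat J^\top(\lambda'-\lambda)\|\le\tfrac14+\tfrac1{16}+\tfrac14.$$
Consequently,
$$\|J(y)^\top\lambda'\|\le\tfrac9{16}+\tfrac{5R}4\|\lambda'-\lambda\|_1.$$
Every point returned in (c) is therefore $1$-stationary.

*Step 3: the weight update.* For the analysis, perform (d) and (e) also in a period that returns. Condition on everything before (d), and write
$$v=v(y),\qquad r=F(y)-F(x)-v,\qquad\gamma=\eta^2R^4=\frac{\eta R}{512}=\frac1{512^2R^2}.$$
The fundamental theorem of calculus gives $\mathbb E\rho=r$. Also,
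$$\mathbb E\rho_s^2\le(R/4)^2\big((5R/4)^2+R^2\big)\le R^4,$$
so $|r_s|\le R^2$. We have $|\rho_s-\hat\rho_s|\le\eta\rho_s^2$, and $e^a\le1+a+a^2$ for $|a|\le1$. Hence
$$\mathbb Ee^{\pm\eta\hat\rho_s}\le1\pm\eta r_s+2\gamma.\tag{2}$$

Let $Z=\sum_s\lambda_se^{2\eta v_s}$ and $H=\|\sqrt{\lambda'}-\sqrt\lambda\|_2$. Then
$$\lambda_se^{\eta v_s}=\sqrt{Z\lambda_s\lambda_s'},\qquad\sum_s\sqrt{\lambda_s\lambda'_s}=1-\frac{H^2}2,\qquad\eta G(y)=\tfrac12\ln Z+\eta\langle\lambda,r\rangle.$$
By Cauchy–Schwarz,
$$\eta\sum_s\sqrt{\lambda_s\lambda_s'}\,r_s\le\eta\langle\lambda,r\rangle+\eta HR^2\le\eta\langle\lambda,r\rangle+\frac{H^2}4+\gamma.$$
Combining these with (2) and $1+a\le e^a$ gives
$$\mathbb E\sum_s\lambda_se^{\eta(v_s+\hat\rho_s)}\le\exp\Big(\eta G(y)-\frac{H^2}4+3\gamma\Big).\tag{3}$$

There are three cases for the exponent in (3).

- After $R$ long steps, $\eta G(y)\le-\eta R/64=-8\gamma$. The exponent is at most $-5\gamma$.
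- After a short step that passes the test, $\eta G(y)\le\gamma$. The exponent is at most $4\gamma$.
- After a short step that fails the test, again $\eta G(y)\le\gamma$. Now $H\ge\|\lambda'-\lambda\|_1/2>1/(10R)$, so $H^2/4\ge9\gamma$. The exponent is at most $-5\gamma$.

*Step 4: one stage.* Let $x^0$ be the start of the stage and $x^k$ the end of its $k$-th period. Let $q_k$ be the sum of $v+\hat\rho$ over the first $k$ periods. The weights after period $k$ are proportional to $e^{\eta q_{k,s}}$.

Put $c_k=-4$ if period $k$ returns, and $c_k=5$ otherwise. This number is determined before (d). Define
$$X_k=\frac1S\sum_s\exp\Big(\eta q_{k,s}+\gamma\sum_{i\le k}c_i\Big),$$
$$Y_{k,s}=\exp\big(\eta[f_s(x^k)-f_s(x^0)-q_{k,s}]-2\gamma k\big).$$
Set these variables to zero from the first inaccurate estimate onward. They are nonnegative supermartingales with initial value at most $1$. For $X_k$ this follows from (3). For $Y_{k,s}$ it follows from (2), which gives $\mathbb Ee^{\eta(r_s-\hat\rho_s)}\le e^{2\gamma}$.

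Let $k$ now denote the last period executed in the stage, which is a bounded stopping time. By optional stopping and Markov's inequality, all $S+1$ variables are at most $1/\delta'$, except with probability $(S+1)\delta'$. Note that $\sum_{i\le k}c_i\ge5k-9$ and $9\gamma\le1$. So on this event, if the estimates are accurate,
$$\eta\,[f_s(x^k)-f_s(x^0)]\le\ln(S/\delta'^2)+9\gamma-3\gamma k\le\ell-3\gamma k\quad\text{for all }s.\tag{4}$$
There are at most $\log_2N$ stages. Hence, with probability at least $1-\delta$, all estimates are accurate and (4) holds in every stage.

On this event, we show by induction that the stage with parameter $R$ starts with slack $\Gamma_R=\ell/\eta=512\ell R^3$. Step 1 gives the case $R=1$.

- If the stage returns a point, (4) shows that no objective has risen by more than $\Gamma_R$ during the stage. The point is therefore harm-free.
- Otherwise $k=2^{20}\ell R^2=4\ell/\gamma$, and (4) shows that every objective has fallen by at least $11\Gamma_R$. The new slack is at least $12\Gamma_R\ge\Gamma_{2R}$.

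Reaching line 3 of the algorithm would give a point with slack greater than $N$, which is impossible. So a harm-free $1$-stationary point is returned.

*Step 5: cost.* The sums over stages of $\ell R^3$ and $\ell R^2$ are geometric, and $\ell R^3\le N$. So there are $O(N)$ inner steps and $O(\ell^{1/3}N^{2/3})$ periods. The warm-up has $O(\min\{\ell,N\})=O(\ell^{1/3}N^{2/3})$ steps.

When $\sigma=0$, an inner step costs one BP, a warm-up step costs $S$, and a period costs $2S$ in addition to its inner steps. This gives the second bound.

In general, apart from the factor $\log(SN/\delta)$ from Lemma A.1(a), these costs are $O(1+V)$, $O(S(1+V))$ and $O(S(1+V/R^2))$. The noise-dependent cost of the Jacobians is thus $O(\ell SV)$ in the warm-up and in each stage. Summing gives the first bound. ∎

### A.5 Proof for general convex and strongly convex functions

**Proof of Theorem 3.7.** *Lower bounds.* For $\theta=2be_r$ with $b\in\{-1,1\}$, define
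$$\bar f_s^\pm(t,z)=\tfrac12\|x\|^2-t\pm(2z_s-\theta_st),\qquad s\in[n].$$
If $S$ is odd, add $\frac12\|x\|^2-t$. Averaging a pair shows that $\operatorname{gap}(0)\le1/2$ and that every harm-free point has norm at most $2$.

Suppose $x$ has gap and harm at most $1/16$. The terms after $\pm$ are constant along $u=(1,be_r)$. Minimizing along the line through $x$ in direction $u$ gives
$$\operatorname{gap}(x)\ge\tfrac14(1-t-bz_r)^2,$$
so $t+bz_r\ge1/2$. The harm bound gives
$$2|t-bz_r|\le\tfrac1{16}+t-\tfrac12\|x\|^2\le\tfrac9{16}.$$
Together these imply $bz_r>0$. So the correct outputs for the two signs are disjoint.

For a length scale $a>0$, take $f_s^\pm(x)=16\epsilon\,\bar f_s^\pm(x/a)$. The Hessians are $(16\epsilon/a^2)I$, and $\operatorname{gap}(0)\le8\epsilon\le\Delta$. Define the stochastic objectives by replacing $\theta$ with $\theta+\bar\sigma\xi$, where $\xi$ is standard Gaussian and $\bar\sigma=\sigma a/(16\epsilon)$.

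The gradient variance is $\sigma^2$, and each BP is one linear measurement of some $\theta+\bar\sigma\xi_k$. Lemma A.3 with $\nu=2$ shows that $\Omega(S\sigma^2a^2/\epsilon^2)$ BPs are needed. Take $a^2=16\epsilon/\mu$ in the strongly convex case. Take $a=D/2$ in the convex case, where the smoothness constant is $64\epsilon/D^2\le L$.

*Upper bounds.* If the objectives are $\mu$-strongly convex, then every probability vector $\lambda$ satisfies
$$\operatorname{gap}(x)\le\sup_y\langle\lambda,F(x)-F(y)\rangle\le\frac{\|J(x)^\top\lambda\|^2}{2\mu}.$$
Given a point with gap at most $\Delta'>\epsilon$, run RPMGD with tolerance $\sqrt{\mu\Delta'}$. This halves the gap bound and harms no objective. The run has $N=O(\kappa)$ and $V\le\sigma^2/(\mu\epsilon)$. Repeating $\lceil\log_2(\Delta/\epsilon)\rceil$ times, with the failure probability split equally, gives the claim.

For convex objectives, add $\frac\mu2\|x-x_0\|^2$ to each objective, with $\mu=\epsilon/D^2$, and solve to accuracy $\epsilon/2$. The output $x$ is also harm-free for $F$.

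If $F(y)\le F(x_0)$, then $\|y-x_0\|\le D$, so
$$\min_s[f_s(x)-f_s(y)]\le\epsilon/2+\mu D^2/2=\epsilon.$$
For any other $y$, some $s$ has $f_s(y)>f_s(x_0)\ge f_s(x)$, so this minimum is negative. Hence $\operatorname{gap}(x)\le\epsilon$. ∎
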